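\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic,float}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\begin{document}

\title{Sparse Solutions of Complementarity Systems under Restricted Monotonicity:
Algorithms with Matching Planted Clique and Oracle Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sparse solutions of complementarity systems}
\institute{}
\maketitle

\begin{abstract}
We study when the sparsest solution of a vertical linear complementarity system
$0\le Ax-b\perp Cx-d\ge0$ can be computed efficiently. Let the symmetric part $Q$
of $A^TC$, which may be indefinite, have diagonal entries at most one, and let
$\alpha_s$ be the least eigenvalue of its principal submatrices of order $s$. Put
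$\alpha^*(t)=1-t/4$ for $t\le2$ and $\alpha^*(t)=1/t$ for $t\ge2$. We show that a
solution with at most $k$ nonzero entries, if one exists, can be found exactly in
polynomial time when $\alpha_s\ge\alpha^*(t)$ with $t=(s-1)/k$. Under the planted
clique hypothesis, no smaller constant suffices for any fixed $t$, even for
symmetric linear complementarity problems. Under the same hypothesis, the
threshold for the restricted isometry constant of $Q$ is $1-1/(2t)+O(t^{-2})$. For
Lipschitz nonlinear complementarity problems given by an oracle, normalized along
$2$-sparse directions, and $t\ge3$, we prove unconditionally that $1/t$ is the
threshold for the restricted modulus of monotonicity: polynomially many
evaluations suffice to approximate the solution at and above it, and
$n^{\Omega(k)}$ are necessary below it when $k\le\sqrt n$ is large.
\keywords{Sparse solution \and Vertical linear complementarity system \and
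Restricted eigenvalue \and Capped-$\ell_1$ function \and Planted clique \and
Oracle complexity}
\end{abstract}

\section{Introduction}
Given mappings $G,H:\R^n\to\R^m$, consider the problem
\begin{equation}\tag{$P_0$}\label{P0}
\min\ \|x\|_0\quad{\rm s.t.}\quad G(x)\ge0,\ H(x)\ge0,\ G(x)^TH(x)=0,
\end{equation}
in which $\|x\|_0$ counts the nonzero entries of $x$. We call $x$ $k$-sparse if
$\|x\|_0\le k$. The constraints form a vertical linear complementarity system
(VLCS) when $G(x)=Ax-b$ and $H(x)=Cx-d$, a nonlinear complementarity problem (NCP)
when $H(x)=x$, and a linear complementarity problem (LCP) when both hold.

Liu and Chen \cite{LC} replaced $\|x\|_0$ by the capped-$\ell_1$ function
$\Phi_\nu(x)=\sum_i\min\{1,|x_i|/\nu\}$, $\nu>0$, and studied the relaxation
\begin{equation}\tag{$R_{\nu,\sigma}$}\label{R}
\min\ \Phi_\nu(x)\quad{\rm s.t.}\quad G(x)\ge0,\ H(x)\ge0,\ G(x)^TH(x)\le\sigma.
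\end{equation}
Under a constraint qualification, the accumulation points of their method are
lifted stationary points. For a VLCS, their subproblem solver requires $A^TC$ to
be positive semi-definite. A lifted stationary point need not solve (\ref{P0}).
This leads to the question of when the sparsest solution itself can be computed.

For linear equations, that is, for $A=C$ and $b=d$, the classical answer is the
restricted isometry property of Cand\`es and Tao \cite{CT}. Cai and Zhang
\cite{CZ} proved that $\ell_1$ minimization recovers all $k$-sparse vectors if the
restricted isometry constant satisfies $\delta_{tk}<\sqrt{1-1/t}$ for some
$t\ge4/3$. Their bound is sharp for $\ell_1$ minimization, which does not rule out
better algorithms. Lower bounds on sparse eigenvalues, together with a bound on
the diagonal, also give recovery guarantees \cite{LM,Ol}. Loh and Wainwright
\cite{LW} treated indefinite quadratic losses under restricted strong convexity
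and an $\ell_1$ side constraint. For the LCP, Chen and Xiang \cite{CX} related
sparse solutions to least-$p$-norm solutions and gave conditions under which
convex minimization finds them. A Newton hard thresholding method was proposed in
\cite{ZSPL}.

On the negative side, planted cliques have been used to prove hardness of sparse
principal component detection \cite{BR} and of certifying restricted isometry
\cite{KZ}. Computational lower bounds for sparse regression with correlated
designs appear in \cite{KKMR,ZWJ}. We know of no earlier recovery condition on
restricted eigenvalues whose constant is matched by a lower bound against all
polynomial-time algorithms.

In this paper we find such a condition for complementarity systems. For a VLCS,
put $Q=\frac12(A^TC+C^TA)$ and
\[
\alpha_s=\min_{\|h\|=1,\ \|h\|_0\le s}h^TQh,\qquad
\delta_s=\max_{\|h\|=1,\ \|h\|_0\le s}|h^TQh-1|.
\]
For $A=C$, $\delta_s$ is the usual restricted isometry constant of $A$. Rescaling
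the variables preserves supports, so the requirement $Q_{ii}\le1$ used below is a
normalization. The threshold is the continuous decreasing function
\begin{equation}\label{astar}
\alpha^*(t)=\min_{0\le\theta\le1}\Big(1-\theta+\frac{\theta^2}{t}\Big)
=\begin{cases}1-t/4,&0<t\le2,\\ 1/t,&t\ge2.\end{cases}
\end{equation}
The main results are listed below, with $t$ fixed and $s=\lceil tk\rceil+1$.
\begin{itemize}
\item If $Q_{ii}\le1$ and $\alpha_s\ge\alpha^*(t)$, a deterministic
polynomial-time algorithm finds the $k$-sparse solution of a rational VLCS or
reports that there is none (Theorem \ref{upper}). If $\alpha^*(t)$ could be
replaced by a smaller constant, planted cliques of size $O(\log n)$ could be found
in polynomial time (Theorem \ref{lower}). For $t\ge2$ the $k$-sparse solution is
unique as soon as $\alpha_s>0$, so the obstruction is computational.
\item For $t\ge2$, the same two theorems give a polynomial-time algorithm under
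$\delta_s\le1-\frac1{2t-3}$, and planted clique hardness under
$\delta_s\le1-\frac1{2t}$. Both values are within $O(t^{-2})$ of the constant
$\sqrt{1-1/t}$ of \cite{CZ}.
\item For Lipschitz NCPs given by an oracle, normalized along $2$-sparse
directions, and $t\ge3$, the value $1/t$ separates polynomial query complexity
from $n^{\Omega(k)}$, for large $k\le\sqrt n$. This needs no complexity hypothesis
(Theorems \ref{ncpupper} and \ref{ncplower}).
\end{itemize}
The algorithms use search directions in which the regularization parameter is an
explicit function of the current point. In two of them it is determined by the
capped-$\ell_1$ equation $\Phi_\nu(x)=s-k$.

Section 2 fixes notation. Section 3 shows that (\ref{R}) is exact for every $\nu$
under our eigenvalue condition and constructs the search directions. Section 4
turns them into an algorithm, and Section 5 proves the lower bounds. Section 6
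treats the NCP, and Section 7 concludes.

\section{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $e$ for the vector of ones,
$\boldsymbol e_i$ for the $i$th unit vector, $\one_K$ for the indicator vector of
an index set $K$, and $x_+=\max\{x,0\}$. The vector $h_T$ agrees with $h$ on $T$
and vanishes elsewhere. For a symmetric matrix $P$, let $P[h]=h^TPh$. Put
\[
f(x)=G(x)^TH(x),\quad \mathcal F=\{x:G(x)\ge0,\ H(x)\ge0\},\quad
\mathcal S=\{x\in\mathcal F:f(x)=0\}.
\]
The sum of the $n-k$ smallest of the numbers $|x_i|$ is denoted by $\varrho_k(x)$.

Let $r\ge1$ be an integer. If $\|x\|_0\le r$, set $\nu=0$. Otherwise let $\nu>0$
be the unique root of $\Phi_\nu(x)=r$, which is rational for rational $x$ and can
be found by sorting. Define $p_i=\sgn(x_i)\min\{|x_i|,\nu\}$. We call $(\nu,p)$
the \emph{$r$-clipping} of $x$. It satisfies
\begin{equation}\label{clip}
\|p\|_1=r\nu,\qquad \|p\|^2\le r\nu^2 .
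\end{equation}
In Sections 2--5 the system is a VLCS.

\begin{lemma}\label{basic}
Let $x^*\in\mathcal S$, $x\in\R^n$ and $h=x-x^*$.
\par(i) We have $\nabla f(x)^Th=f(x)+Q[h]$. If $x\in\mathcal F$, then
$Q[h]\le f(x)$.
\par(ii) If $\alpha_{2k}>0$ and $x^*$ is $k$-sparse, then $x^*$ is the only
$k$-sparse solution, and hence the unique global minimizer of (\ref{P0}). For
rational data, it is rational and has polynomial encoding length.
\end{lemma}
\begin{proof}
(i) The first claim is the expansion $0=f(x^*)=f(x)-\nabla f(x)^Th+Q[h]$. The
second follows from $Q[h]=f(x)-G(x)^TH(x^*)-G(x^*)^TH(x)$.
\par(ii) If $x$ is a $k$-sparse solution, then
$\alpha_{2k}\|h\|^2\le Q[h]\le0$, so $x=x^*$. Consider the polyhedron of those
$x\in\mathcal F$ at which every entry of $(x,G(x),H(x))$ that vanishes at $x^*$ is
zero. It consists of $k$-sparse solutions, so it equals $\{x^*\}$. Thus $x^*$ is a
vertex of a polyhedron described by the data. \qed
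\end{proof}

\section{Problem (\ref{P0}) under restricted monotonicity}

\subsection{Link between (\ref{P0}) and (\ref{R})}
We first pass from sparse vectors to less sparse ones. Part (ii) below is a
version of the transfer principle of \cite{LM,Ol}, proved by Maurey's sampling
argument, in which $k$ coordinates are left unsampled.

\begin{lemma}\label{transfer}
Suppose that $Q_{ii}\le1$ for all $i$, and let $s\ge2$.
\par(i) If $s'\ge s$, then $1-\alpha_{s'}\le\frac{s'-1}{s-1}(1-\alpha_s)$.
\par(ii) If $|T|\le k<s$, then for all $h\in\R^n$,
\[
Q[h]\ge\alpha_s\|h\|^2-\frac{(1-\alpha_s)s}{(s-k)(s-1)}\|h_{T^c}\|_1^2 .
\]
\end{lemma}
\begin{proof}
Let $P=Q-\alpha_sI$. Then $P_{ii}\le1-\alpha_s$, and $P$ is nonnegative on
$s$-sparse vectors.
\par(i) Let $y$ have $j$ nonzero entries, $s\le j\le s'$, and put
$D=\sum_iP_{ii}y_i^2$. Averaging $P[y_T]\ge0$ over the $s$-element subsets $T$ of
$\supp y$ gives $D+\frac{s-1}{j-1}(P[y]-D)\ge0$. Hence
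$P[y]\ge-\frac{j-s}{s-1}(1-\alpha_s)\|y\|^2$, which implies the claim.
\par(ii) We may assume $w=h_{T^c}\ne0$. Let the random vector $Y$ equal
$\|w\|_1\sgn(w_i)\boldsymbol e_i$ with probability $|w_i|/\|w\|_1$. Then $\E Y=w$
and $B:=\E P[Y]\le(1-\alpha_s)\|w\|_1^2$. If $\bar Y_j$ is the average of $j$
independent copies of $Y$, then for every fixed $a$,
\[
\E P[a+\bar Y_j]=P[a+w]+(B-P[w])/j .
\]
The left side is nonnegative for $(a,j)=(0,s)$ and for $(a,j)=(h_T,s-k)$. The
first choice gives $P[w]\ge-B/(s-1)$. The second then gives
$P[h]\ge-\frac{sB}{(s-1)(s-k)}$. \qed
\end{proof}

Our main hypothesis on the integers $k\ge1$ and $s\ge2$ is
\begin{equation}\label{RE}
Q_{ii}\le1\ \ (i=1,\dots,n),\qquad \alpha_s\ge\alpha^*\Big(\frac{s-1}{k}\Big).
\end{equation}
If (\ref{RE}) holds with $s<2k+1$, then Lemma \ref{transfer}(i) gives
$1-\alpha_{2k+1}\le\frac{2k}{s-1}\cdot\frac{s-1}{4k}=\frac12$, so (\ref{RE}) also
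holds with $s=2k+1$. \emph{Whenever we use (\ref{RE}), we therefore replace $s$ by
$\max\{s,2k+1\}$.} Then $\alpha_s\ge k/(s-1)$. With
\[
\mu=\frac{ks(s-1-k)}{(s-k)(s-1)^2},
\]
Lemma \ref{transfer}(ii) yields, for $|T|\le k$,
\begin{equation}\label{cone}
Q[h]\ge\alpha_s\|h\|^2-\frac\mu k\|h_{T^c}\|_1^2,\qquad
\alpha_s-\mu\ge\frac{k^2}{(s-k)(s-1)^2}\ge\frac1{s^3}.
\end{equation}

In \cite{LC}, the relaxation is used with small $\nu$. Under (\ref{RE}) it is
exact for every $\nu$. The comparison of $\Phi_\nu$ with the $\ell_1$ norm in the
next proof is that of Gribonval and Nielsen \cite{GN}.

\begin{proposition}\label{exact}
Suppose that (\ref{RE}) holds and $x^*$ is a $k$-sparse solution. For all $\nu>0$
and $\sigma\ge0$, every feasible point $x$ of (\ref{R}) with
$\Phi_\nu(x)\le\Phi_\nu(x^*)$ satisfies $\|x-x^*\|^2\le\sigma/(\alpha_s-\mu)$. In
particular, $x^*$ is the unique global minimizer when $\sigma=0$.
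\end{proposition}
\begin{proof}
Let $h=x-x^*$ and $T^*=\supp x^*$. Subadditivity of $\Phi_\nu$ gives
$\Phi_\nu(h_{(T^*)^c})\le\Phi_\nu(h_{T^*})$. This inequality persists when $T^*$
is replaced by the set $T$ of the $k$ largest entries of $|h|$. The ratio
$\min\{1,a/\nu\}/a$ is positive and nonincreasing in $a>0$. Hence
$\|h_{T^c}\|_1\le\|h_T\|_1\le\sqrt k\|h\|$. By (\ref{cone}) and Lemma
\ref{basic}(i), $(\alpha_s-\mu)\|h\|^2\le Q[h]\le\sigma$. \qed
\end{proof}

\subsection{Separating directions}
Problem (\ref{R}) is nonconvex, so Proposition \ref{exact} does not give an
algorithm. We now construct, from $x$ and the data alone, a vector that separates
a point $x\in\mathcal F$ from the unknown solution. The first construction takes
an $\ell_1$ weight proportional to $\varrho_k(x)$. A smoothing parameter was
chosen in a similar way for reweighted least squares in \cite{KMS}.

\begin{proposition}\label{dirA}
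Suppose that (\ref{RE}) holds, and define
\begin{equation}\label{gA}
g(x)=\nabla f(x)+\frac{2\mu}{k}\varrho_k(x)\sgn(x).
\end{equation}
If $x^*$ is a $k$-sparse solution, then for all $x\in\R^n$,
\[
g(x)^T(x-x^*)\ge f(x)+s^{-3}\|x-x^*\|^2 .
\]
\end{proposition}
\begin{proof}
Choose $T\supseteq\supp x^*$ with $|T|=k$. Put $h=x-x^*$, $\xi=\sgn(x)$,
$\lambda=\varrho_k(x)/k$ and $a=\|x_{T^c}\|_1=\|h_{T^c}\|_1$. By Lemma
\ref{basic}(i) and (\ref{cone}), it suffices to show that
\begin{equation}\label{self}
\|h\|^2+2\lambda\xi^Th-a^2/k\ge0 .
\end{equation}
The term $h_i^2+2\lambda\xi_ih_i$ is at least $-\lambda^2$ for $i\in T$, and equals
$x_i^2+2\lambda|x_i|$ for $i\notin T$. So the left side of (\ref{self}) is at least
\[
\|x_{T^c}\|^2-k\lambda^2+2\lambda a-a^2/k=\|x_{T^c}\|^2-(a-\varrho_k(x))^2/k .
\]
If $T_0$ indexes the $k$ largest entries of $|x|$, then
$0\le a-\varrho_k(x)\le\|x_{T_0\setminus T}\|_1\le\sqrt k\|x_{T^c}\|$. This proves
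(\ref{self}). \qed
\end{proof}

Next we consider the two-sided condition
\begin{equation}\label{RIP}
t:=\frac{s-1}{k}\ge2,\qquad \delta_s\le1-\frac1{2t-3}.
\end{equation}
For large $t$ it allows $\alpha_s$ to be about half of $\alpha^*(t)$. As in
\cite{CZ}, we represent a clipped vector as an average of sparse vectors. Here $Q$
may be negative on dense vectors, and $x-x^*$ need not lie in its kernel. We
therefore evaluate the gradient at $x-p/2$, where $p$ is the clipped part of $x$.
This cancels the term $Q[p]$ from the estimate.

\begin{proposition}\label{dirB}
Suppose that (\ref{RIP}) holds. Put $\alpha=1/(2t-3)$, $\theta=1-1/s$ and $r=s-k$.
With $(\nu,p)$ the $r$-clipping of $x$, define
\begin{equation}\label{gB}
g(x)=\nabla f(x-p/2)-\alpha p+\lambda\sgn(x),\qquad \lambda=2\theta\alpha r\nu/k .
\end{equation}
If $x^*$ is a $k$-sparse solution, then for all $x\in\R^n$,
\[
g(x)^T(x-x^*)\ge f(x)+\frac{\alpha}{2s}\|x-x^*\|^2 .
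\]
\end{proposition}
\begin{proof}
Let $\beta=2-\alpha=(4t-7)\alpha$, so that $\alpha\|y\|^2\le Q[y]\le\beta\|y\|^2$
for $s$-sparse $y$. Put $h=x-x^*$, $v=h-p$ and $\xi=\sgn(x)$. We claim that
\begin{equation}\label{half}
v^TQh\ge\alpha v^Th-\tfrac14(\beta-\alpha)r\nu^2 .
\end{equation}
If $\nu=0$, then $v=h$ is $s$-sparse and (\ref{half}) is clear. Otherwise
$|p|/\nu$ lies in $\{y\in[0,1]^n:e^Ty=r\}$, whose vertices are the $0$--$1$ vectors
with $r$ ones. Hence $p=\E u$ for a random vector $u$ with exactly $r$ nonzero
entries, each of modulus $\nu$. Necessarily $u_i=p_i$ whenever $|p_i|=\nu$, so
$\supp(x-p)\subseteq\supp u$. Therefore $v+u/2=(x-p)+u/2-x^*$ is $s$-sparse, and
\[
v^TQ(v+u)=Q[v+u/2]-\tfrac14Q[u]\ge\alpha v^T(v+u)-\tfrac14(\beta-\alpha)r\nu^2 .
\]
Taking expectations gives (\ref{half}).

Since $\nabla f(x-p/2)=\nabla f(x)-Qp$, Lemma \ref{basic}(i) gives
$\nabla f(x-p/2)^Th=f(x)+v^TQh$. Moreover, $(v-p)^Th=\|v\|^2-\|p\|^2$ and
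$\xi^Th=\xi^Tv+r\nu$. By (\ref{clip}), (\ref{half}) and
$(\beta+3\alpha)/4=(t-1)\alpha$,
\[
g(x)^Th-f(x)\ge\alpha\|v\|^2+\lambda\xi^Tv+\lambda r\nu-(t-1)\alpha r\nu^2 .
\]
Outside $\supp x^*$ we have $\xi_iv_i\ge0$. On $\supp x^*$ we have
$\theta\alpha v_i^2+\lambda\xi_iv_i\ge-\lambda^2/(4\theta\alpha)$. Inserting the
value of $\lambda$ and using $\theta r/k=t-\theta$, we obtain
\[
g(x)^Th-f(x)\ge(1-\theta)\alpha\|v\|^2+\Big(\frac{\theta r}k-t+1\Big)\alpha r\nu^2
=\frac\alpha s\big(\|v\|^2+r\nu^2\big).
\]
Finally, $\|h\|^2\le2\|v\|^2+2\|p\|^2\le2(\|v\|^2+r\nu^2)$. \qed
\end{proof}

\section{Algorithm for problem (\ref{P0})}
We use $g$ as a cutting plane, as is done for monotone variational inequalities
\cite{Lu}. The following property of the central-cut ellipsoid method is needed
\cite[Theorem 3.2.1]{GLS}. Given rational $R,\varepsilon>0$, the method queries
rational points, and each query $x$ is answered by a nonzero rational vector $a$.
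After a number of bit operations polynomial in $n$ and the encoding lengths of
$R$, $\varepsilon$ and the answers, it returns an ellipsoid of volume at most
$\varepsilon$. This ellipsoid contains every $y$ with $\|y\|\le R$ that satisfies
all the cuts $a^Ty\le a^Tx$. The encoding lengths of the queries are polynomial in
$n$ and those of $R$ and $\varepsilon$.

Let the data be rational and $k,s\le n$. Under (\ref{RE}) or (\ref{RIP}), the
corresponding map $g$ is computable in polynomial time, and for a $k$-sparse
solution $x^*$,
\begin{equation}\label{minty}
g(x)^T(x-x^*)\ge f(x)+c\|x-x^*\|^2,\qquad c=(2n+1)^{-3}.
\end{equation}
By Lemma \ref{basic}(ii) and Cramer's rule, we can compute an integer $\Delta$
that bounds the numerators and denominators of the entries of $x^*$. Put
$R=n\Delta+1$. Let $B\ge1$ be an integer that bounds the norms of the rows of $A$
and $C$, and also $|G_i(x)|$, $|H_i(x)|$ and $\|g(x)\|$ for $\|x\|\le R$. Set
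\[
\epsilon=\frac1{3\Delta^2},\qquad \eta=\frac{c\epsilon^2}{2mB},\qquad
r_0=\frac{\eta}{2B}.
\]
All these numbers can be taken of polynomial encoding length.

\begin{algorithm}[H]
\caption{Cutting plane method}\label{algA}
\begin{algorithmic}
\STATE Run the ellipsoid method with radius $R$ and target volume
$\frac12(r_0/n)^n$. At each query $x$, carry out the first applicable step.
\STATE (1) If continued fractions give a vector $\hat x$ with denominators at most
$\Delta$ and $\|\hat x-x\|_\infty\le\epsilon$, and $\hat x$ is a $k$-sparse
solution, output $\hat x$ and stop.
\STATE (2) If $\|x\|>R$, answer $x$.
\STATE (3) If $G_i(x)<-\eta$ or $H_i(x)<-\eta$ for some $i$, answer $-\nabla G_i$
or $-\nabla H_i$, respectively.
\STATE (4) Answer $g(x)$.
\STATE If an answer is zero, or the ellipsoid method ends, report that no
$k$-sparse solution exists.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
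Let a rational VLCS and integers $1\le k\le n$, $2\le s\le n$ satisfy (\ref{RE}) or
(\ref{RIP}). Algorithm \ref{algA}, with $g$ given by (\ref{gA}) or (\ref{gB})
respectively, decides in polynomial time whether a $k$-sparse solution exists. If
one exists, the algorithm outputs it exactly, and it is the unique global
minimizer of (\ref{P0}).
\end{theorem}
\begin{proof}
The running time is polynomial, and an output in Step (1) is correct by Lemma
\ref{basic}(ii). Suppose that a $k$-sparse solution $x^*$ exists but Step (1)
never succeeds. Distinct fractions with denominators at most $\Delta$ differ by
more than $2\epsilon$. Hence every query satisfies $\|x-x^*\|>\epsilon$.

Let $\|y-x^*\|\le r_0$, so that $\|y\|\le R$. We show that every answer $a$
satisfies $a^T(x-y)>0$. In Step (2) this follows from $\|x\|>\|y\|$. In Step (3),
say for $G_i$, we have $a^T(x-y)=G_i(y)-G_i(x)>\eta-Br_0>0$. In Step (4), each
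product $G_i(x)H_i(x)$ is at least $-\eta B$, so $f(x)\ge-c\epsilon^2/2$. Then
(\ref{minty}) gives $g(x)^T(x-y)\ge c\epsilon^2/2-Br_0>0$.

So no answer is zero, and the final ellipsoid contains a ball of radius $r_0$.
That ball has volume at least $(r_0/n)^n$, a contradiction. \qed
\end{proof}

To find the solution, one need not know $k$, $s$, or which hypothesis holds. There
are polynomially many choices, and one can keep the sparsest output.

\begin{example}
Let $0<\rho<1$ and $m<n$. Let the pairs $(A_{ij},C_{ij})$ be independent centered
Gaussian vectors with variances $1/(\rho m)$ and correlation $\rho$. Then
$Q=U^TU-V^TV$, where $U=(A+C)/2$ and $V=(A-C)/2$ are independent. So $Q$ is almost
surely indefinite. The restricted isometry property of Gaussian matrices
\cite{BDDW}, applied to $U$ and $V$, gives $\delta_{3k+1}\le2/3$ with high
probability once $m\ge c_0\rho^{-2}k\log(2n/k)$, where $c_0$ is an absolute
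constant. On this event (\ref{RIP}) holds with $t=3$, for all right-hand sides
$(b,d)$ at once.
\end{example}

\section{Lower bounds for VLCS}
In the planted clique problem, a random graph on $n$ vertices with edge
probability $1/2$ is drawn, and all edges inside a uniformly random $k$-element
set $K$ are added. The task is to find $K$. This can be done in polynomial time
when $k$ is at least of order $\sqrt n$ \cite{AKS}. The \emph{planted clique
hypothesis} states that for fixed $0<a<1/2$ and $k=\lfloor n^a\rfloor$, no
randomized polynomial-time algorithm succeeds with probability bounded away from
zero.

\subsection{A model matrix}
For $\gamma>0$ and $|K|\le k$, let
\[
M_K=I+\frac\gamma k\,ee^T-\frac1k\one_K\one_K^T .
\]
The last term is a sparse negative spike. Such spikes were used for lower bounds
in sparse regression in \cite{KKMR}. If $|K|=k$, then $M_K\one_K=\gamma e$, so the
right-hand side that produces the solution $\one_K$ says nothing about $K$.

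\begin{lemma}\label{model}
Let $2\le s\le n$, $\tau=s/k$, and let $h$ be an $s$-sparse unit vector.
\par(i) We have $M_K[h]\ge\frac{\gamma\tau}{2+\gamma\tau}\,\alpha^*(\tau)$.
\par(ii) If $\tau\ge2$ and $\gamma=1/\tau$, then
$1-\sqrt{1-1/\tau}\le M_K[h]\le2$.
\end{lemma}
\begin{proof}
Choose $T\supseteq\supp h$ with $|T|=s$, and put $\theta=|T\cap K|/k\in[0,1]$. The
principal submatrix of $M_K$ on $T$ is $I+\gamma uu^T-vv^T$, where $\|u\|^2=\tau$
and $\|v\|^2=u^Tv=\theta$. Apart from eigenvalues equal to one, it has the
eigenvalues of
\[
N=\begin{pmatrix}1+\gamma\tau&\gamma\theta\\-\theta&1-\theta\end{pmatrix},
\]
which are real. We have $0<{\rm tr}\,N\le2+\gamma\tau$, and by (\ref{astar}),
\[
\det N=(1+\gamma\tau)(1-\theta)+\gamma\theta^2\ge\gamma\tau\alpha^*(\tau)>0 .
\]
So both eigenvalues are at least $\det N/{\rm tr}\,N$, which proves (i).

In (ii), the upper bound follows from $M_K[h]\le1+\gamma\tau$. The number
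$\lambda_0=1-\sqrt{1-1/\tau}$ satisfies $\lambda_0^2-2\lambda_0=-1/\tau$, and hence
\[
\det(N-\lambda_0I)=(1-\theta)\Big(2-\lambda_0-\frac{1+\theta}\tau\Big)\ge0 .
\]
Since $\lambda_0<1\le\frac12{\rm tr}\,N$, both eigenvalues are at least
$\lambda_0$. \qed
\end{proof}

\subsection{Reduction from planted clique}
\begin{theorem}\label{lower}
Fix $t$ and let $s=\lceil tk\rceil+1$. Consider the rational symmetric LCPs
$0\le x\perp Mx-b\ge0$ that have a unique $k$-sparse solution and belong to one of
the following two classes, where $Q=M$.
\par(i) Here $t>0$ and $\alpha<\alpha^*(t)$ are fixed, $M_{ii}=1$ for all $i$, and
$\alpha_s\ge\alpha$.
\par(ii) Here $t\ge2$ and $\delta_s\le1-\frac1{2t}$.
\par\noindent Suppose that a randomized polynomial-time algorithm finds the
$k$-sparse solution of every instance of the class with probability at least $2/3$.
Then there are a constant $c_0$ and a randomized polynomial-time algorithm that
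finds a planted clique of any given size $k\in[c_0\log n,\sqrt n]$ with
probability at least $2/3-o(1)$. In particular, the planted clique hypothesis
fails.
\end{theorem}
\begin{proof}
Let $W$ be the symmetric matrix with zero diagonal whose other entries are $1$ on
edges and $-1$ on non-edges. For rational $\gamma>0$ and $\varepsilon\in(0,1)$,
chosen below, define
\[
M=I+\frac\gamma k(ee^T-I)-\frac{1+\varepsilon}kW,\qquad
b=\Big(\gamma-\varepsilon-\frac{\gamma-1-\varepsilon}k\Big)e .
\]
These data are computable from the graph and $k$, and $M_{ii}=1$.

Write $W=\one_K\one_K^T-{\rm diag}(\one_K)+Z$. Given $K$, the matrix $Z$ vanishes
on the diagonal and on $K\times K$, and its remaining entries above the diagonal
are independent uniform signs. Let $\bar s=\max\{s,2k\}\le(t+2)k$, and consider
the event
\begin{equation}\label{event}
|Z[h]|\le\varepsilon k\|h\|^2\ \text{ for all $\bar s$-sparse $h$},\qquad
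(Z\one_K)_i\le\varepsilon k/4\ \text{ for all $i$}.
\end{equation}
For a fixed unit vector $h$, Hoeffding's inequality \cite{Ho} gives
$\Pr(|Z[h]|>\varepsilon k/2)\le2\exp(-\varepsilon^2k^2/16)$. The unit sphere of
$\R^{\bar s}$ has a $\frac14$-net with at most $9^{\bar s}$ points. The norm of a
symmetric matrix is at most twice the largest modulus of its quadratic form on
such a net. So (\ref{event}) fails with probability at most
\[
2(9n)^{\bar s}\exp(-\varepsilon^2k^2/16)+n\exp(-\varepsilon^2k/32).
\]
This is $o(1)$ for $k\ge c_0\log n$ with $c_0=64(t+2)/\varepsilon^2$. From now on,
assume (\ref{event}) and $k\ge(\gamma+4)/\varepsilon$.

The vector $\one_K$ solves the LCP. Indeed, for $i\in K$,
\[
(M\one_K)_i=1+(\gamma-1-\varepsilon)(k-1)/k=b_i,
\]
while for $i\notin K$,
\[
(M\one_K)_i\ge\gamma-\varepsilon/2\ge\gamma-\varepsilon+2/k\ge b_i .
\]
Next,
\[
M-M_K=-\frac\gamma kI+\frac{1+\varepsilon}k{\rm diag}(\one_K)
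-\frac\varepsilon k\one_K\one_K^T-\frac{1+\varepsilon}kZ .
\]
Therefore
\begin{equation}\label{close}
|M[h]-M_K[h]|\le4\varepsilon\|h\|^2\quad\text{for all $\bar s$-sparse $h$}.
\end{equation}
Lemma \ref{model}(i), applied at order $2k$, gives
$\alpha_{2k}\ge\gamma/(2+2\gamma)-4\varepsilon$. We always take $\varepsilon$ small
enough to make this positive. Then $\one_K$ is the only $k$-sparse solution, by
Lemma \ref{basic}(ii). It remains to place the instance in the class. Note that
$\tau=s/k\to t$ as $n\to\infty$.

(i) Choose the constant $\gamma$ so that
$\frac{\gamma t}{2+\gamma t}\alpha^*(t)>\alpha$. For small $\varepsilon$ and large
$n$, Lemma \ref{model}(i) and (\ref{close}) give $\alpha_s\ge\alpha$.

(ii) Choose $\gamma=k/s\in[1/(t+2),1/2]$, and put $\lambda_0=1-\sqrt{1-1/t}$. For
large $n$, Lemma \ref{model}(ii) and (\ref{close}) show that
$M[h]\in[\lambda_0-5\varepsilon,\,2+4\varepsilon]$ for all $s$-sparse unit vectors
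$h$. We have
\[
\frac2{\lambda_0}=2t\big(1+\sqrt{1-1/t}\big)<4t-1=\frac{2-1/(2t)}{1/(2t)} .
\]
So for small $\varepsilon$, multiplication by a suitable positive rational
constant maps this interval into $[\frac1{2t},2-\frac1{2t}]$. Multiplying $M$ and
$b$ by that constant preserves the solutions and gives $\delta_s\le1-\frac1{2t}$.

In both cases the assumed algorithm returns $\one_K$ with probability at least
$2/3$ on the event (\ref{event}). \qed
\end{proof}

\section{Sparse solutions of NCP}
We now consider the problem $0\le x\perp G(x)\ge0$, where $G:\R^n_+\to\R^n$ is
available only through its values. Let $\mathcal G(n,k,s,\alpha,L)$, with
$\alpha>0$, be the class of $L$-Lipschitz maps for which this problem has a
$k$-sparse solution $x^*$ and, for $x,y\in\R^n_+$,
\begin{align}
(G(x)-G(y))^T(x-y)&\ge\alpha\|x-y\|^2&&\text{if }\|x-y\|_0\le s,\label{N1}\\
(G(x)-G(y))^T(x-y)&\le\|x-y\|^2&&\text{if }\|x-y\|_0\le2.\label{N2}
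\end{align}
Condition (\ref{N2}) is the normalization that takes the place of $Q_{ii}\le1$. If
$s\ge2k$, then $x^*$ is unique by (\ref{N1}).

\subsection{A randomized projection method}
The method evaluates $G$ at a sparse unbiased rounding of the current point.

\begin{algorithm}[H]
\caption{Projection method with rounding}\label{algB}
\begin{algorithmic}
\STATE Put $r=s-k$, $B=10nL^2+2n^2$, $\eta=1/(s^2B)$ and $x=0$. Repeat the
following steps.
\STATE (1) Compute the $r$-clipping $(\nu,p)$ of $x$. If $\nu=0$, set $z=x$ and go
to Step (3).
\STATE (2) Divide $[0,r\nu)$ into consecutive intervals of lengths $p_i$, placing
those of length $\nu$ first. Independently for $j=1,\dots,r$, draw a uniform point
of $[(j-1)\nu,j\nu)$, and set $Y_j=\nu\boldsymbol e_i$ if it falls in the interval
of index $i$. Set $z=x-p+\sum_jY_j$.
\STATE (3) Set $\ell=\frac2s(r\nu e-kp)$ and $x\leftarrow(x-\eta(G(z)+\ell))_+$.
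\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{ncpupper}
Let $3k+1\le s\le n$, $\alpha\ge k/(s-1)$ and $G\in\mathcal G(n,k,s,\alpha,L)$.
After $N$ evaluations of $G$, the iterate $x^N$ of Algorithm \ref{algB} satisfies
\[
\E\|x^N-x^*\|^2\le\Big(1-\frac1{s^4B}\Big)^N\|x^*\|^2 .
\]
\end{theorem}
\begin{proof}
Fix the current point $x\ge0$, and put $h=x-x^*$ and $w=G(z)-G(x^*)$. Each index
in $\supp(x-p)$ fills one of the $r$ sampling intervals. So $z$ is nonnegative and
$r$-sparse, and $\E z=x$. Each interval of length $p_i$ meets at most two sampling
intervals. Hence
\begin{equation}\label{var}
V:=\E\|z-x\|^2=r\nu^2-\sum_j\|\E Y_j\|^2\le r\nu^2-\tfrac12\|p\|^2 .
\end{equation}
Here all $Y_j$ are taken to be zero when $\nu=0$. Let $z^j$ be obtained from $z$
by replacing $Y_j$ with an independent copy $Y_j'$. The pair $(z,z^j)$ is
exchangeable, and $z-z^j=Y_j-Y_j'$ is $2$-sparse. By (\ref{N2}),
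\begin{align*}
\E\,w^T(z-x)&=\sum_j\E\,G(z)^T(Y_j-Y_j')\\
&=\frac12\sum_j\E(G(z)-G(z^j))^T(z-z^j)\le\frac12\sum_j\E\|Y_j-Y_j'\|^2=V.
\end{align*}
By (\ref{N1}), $\E\,w^T(z-x^*)\ge\alpha(\|h\|^2+V)$. Since
$\alpha\ge k/s+s^{-2}$, subtraction gives
\begin{equation}\label{drift}
\E\,w^Th\ge\frac1{s^2}\|h\|^2+\frac ks\|h\|^2-\frac rsV .
\end{equation}
Put $\lambda=r\nu/k$ and $v=h-p$, so that $\ell=\frac{2k}s(\lambda e-p)$. We have
$v_i\ge0$ outside $\supp x^*$, and $v_i^2+2\lambda v_i\ge-\lambda^2$ for every $i$.
Thus
\[
\|h\|^2+2(\lambda e-p)^Th=\|v\|^2+2\lambda e^Tv+2\lambda r\nu-\|p\|^2
\ge\frac{r^2\nu^2}k-\|p\|^2\ge\frac rkV,
\]
where the last step uses (\ref{var}) and $r\ge2k$. Multiplying by $k/s$ and
combining with (\ref{drift}), we get $\E(w+\ell)^Th\ge s^{-2}\|h\|^2$.

To bound the second moment, note that the entries of $p$ outside $\supp x^*$ sum
to at least $(r-k)\nu\ge r\nu/2$. Hence $r\nu\le2\sqrt n\|h\|$. It follows that
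$V\le4n\|h\|^2$, that $\E\|w\|^2\le L^2(\|h\|^2+V)\le5nL^2\|h\|^2$, and that
$\|\ell\|\le2\sqrt n\,r\nu/s\le n\|h\|$. So $\E\|w+\ell\|^2\le B\|h\|^2$.

Finally, $x^*=(x^*-\eta G(x^*))_+$, and the projection is nonexpansive. The next
iterate $x'$ therefore satisfies
\[
\E\|x'-x^*\|^2\le\E\|h-\eta(w+\ell)\|^2
\le\Big(1-\frac{2\eta}{s^2}+\eta^2B\Big)\|h\|^2 .
\]
The factor on the right equals $1-1/(s^4B)$. \qed
\end{proof}

\subsection{An unconditional lower bound}
We use the model of Section 5 again, and switch the spike off at all points that
are not already correlated with $K$.

\begin{theorem}\label{ncplower}
Fix $t\ge2$ and $0<\alpha<1/t$, and let $s=\lceil tk\rceil+1$. There are constants
$k_0,c_1>0$ such that the following holds for $k_0\le k\le\sqrt n$. Suppose that a
randomized algorithm makes at most $N$ evaluations and, for every
$G\in\mathcal G(n,k,s,\alpha,n)$, returns with probability at least $1/2$ a point
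$\hat x$ with $\|\hat x-x^*\|\le\|x^*\|/4$. Then $N\ge n^{c_1k}$.
\end{theorem}
\begin{proof}
Choose constants $\gamma>0$ and $0<\varepsilon\le1/4$ with
\begin{equation}\label{choice}
\frac{\gamma}{2+\gamma t}-\varepsilon(4+2\sqrt t)>\alpha .
\end{equation}
For $|K|=k$ and $x\ge0$, define
\begin{gather*}
\psi_K(x)=\frac1{1-2\varepsilon}
\Big(\frac{(\one_K-\varepsilon e)^T\min\{x,e\}}k-\varepsilon\Big)_+,\\
G_K(x)=x+\gamma\Big(\frac{e^Tx}k-1\Big)e-\psi_K(x)\one_K .
\end{gather*}
Since $\psi_K(\one_K)=1$, we have $G_K(\one_K)=0$, so $\one_K$ is a solution.

We first check that $G_K/\omega$ belongs to the class for large $k$, where
$\omega=1+(2\gamma+4)/k$. Let $x,y\ge0$ and $h=x-y$. There is a diagonal matrix $D$
with entries in $[0,1]$ such that
$\psi_K(x)-\psi_K(y)=(\one_K-\varepsilon e)^TDh/((1-2\varepsilon)k)$. Hence
\begin{equation}\label{incr}
(G_K(x)-G_K(y))^Th=\|h\|^2+\frac\gamma k(e^Th)^2
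-\frac{(\one_K^Th)\,(\one_K-\varepsilon e)^TDh}{(1-2\varepsilon)k}.
\end{equation}
For $2$-sparse $h$ this is at most $\omega\|h\|^2$, which gives (\ref{N2}). Now let
$h$ be $s$-sparse, put $\tau=s/k$, and let $K'\subseteq K$ maximize
$|\one_{K'}^Th|$. Both $|\one_K^Th|$ and $|\one_K^TDh|$ are at most
$|\one_{K'}^Th|\le\sqrt k\|h\|$, and $|e^TDh|\le\sqrt s\|h\|$. Using
$1/(1-2\varepsilon)\le1+4\varepsilon\le2$, we see that (\ref{incr}) is at least
\[
M_{K'}[h]-\varepsilon(4+2\sqrt\tau)\|h\|^2 .
\]
As $k\to\infty$, we have $\tau\to t$ and $\omega\to1$. So Lemma \ref{model}(i) and
(\ref{choice}) give (\ref{N1}) for $G_K/\omega$. The Lipschitz constant is at most
$1+\gamma n/k+2\sqrt{n/k}\le n$ for large $k$.

Now let $K$ be uniformly random. Fix $x\ge0$ and put $y=\min\{x,e\}$. The event
$\psi_K(x)>0$ requires both $e^Ty<k/\varepsilon$ and $\one_K^Ty>\varepsilon k$.
Under the first condition, $\one_K^Ty$ is a sum of $k$ numbers in $[0,1]$, sampled
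without replacement, with mean at most $k^2/(\varepsilon n)$. The Chernoff bound
applies to such sums \cite[Theorem 4]{Ho}. For large $k_0$ it gives
\begin{equation}\label{hide}
\Pr(\psi_K(x)>0)\le\Big(\frac{3k}{\varepsilon^2n}\Big)^{\varepsilon k}
\le n^{-\varepsilon k/4}.
\end{equation}

Fix the random bits of the algorithm, and run it on the map obtained from
$G_K/\omega$ by deleting the term with $\psi_K$. This map does not depend on $K$.
We obtain at most $N$ queries and an output $\hat x$, taken to be $0$ if there is
none. Let $\bar x$ be the indicator vector of $\{i:\hat x_i\ge1/2\}$. By
(\ref{hide}), with probability at least $1-(N+1)n^{-\varepsilon k/4}$, the function
$\psi_K$ vanishes at all the queries and at $\bar x$.

In that case the algorithm behaves in the same way on $G_K/\omega$, and it fails.
Indeed, if $\|\hat x-\one_K\|\le\sqrt k/4$, then $\bar x$ and $\one_K$ differ in at
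most $k/4$ entries. This gives
$(\one_K-\varepsilon e)^T\bar x/k-\varepsilon\ge\frac34-\frac94\varepsilon>0$, and
so $\psi_K(\bar x)>0$. Averaging over the random bits, we obtain
$(N+1)n^{-\varepsilon k/4}\ge1/2$. The theorem follows with $c_1=\varepsilon/5$ and
$k_0$ large. \qed
\end{proof}

\section{Conclusion}
For a VLCS with normalized diagonal, a $k$-sparse solution can be computed in
polynomial time when the restricted eigenvalue of order $\lceil tk\rceil+1$ is at
least $\alpha^*(t)$. Under the planted clique hypothesis, no smaller constant is
enough, for any fixed $t>0$. For the class of NCPs in Section 6 and $t\ge3$, the
same threshold holds unconditionally in the oracle model.

Three cases are not settled here. Our hard instances are not monotone, so the
lower bounds do not apply to positive semi-definite $Q$ or to linear equations.
The restricted isometry threshold is located only between $1-\frac1{2t-3}$ and
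$1-\frac1{2t}$. For the NCP with $t<3$, we have no algorithm that reaches
$\alpha^*(t)$.

\end{document}
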